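# Deniable Persuasion Through Information Timeliness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender who never lies can bias the estimate of a binary continuous-time Markov source by choosing when to report. We ask whether this can be hidden from an auditor who sees every report but does not know the law of the source. A causal timing policy is *deniable at rate $r$* if its record of times and messages has exactly the law of independent rate-$r$ Poisson sampling of some process, Markov or not. For a source with upward rate $\lambda$ and downward rate $\mu$, there is a sharp threshold at $\kappa=\lambda+\mu$. If $r<\kappa$, the sender can deniably raise the share of time for which the latest report is 1 from $\lambda/\kappa$ to anything below $\min\{1,\lambda/r\}$. If $r>\kappa$, every deniable record has the law of honest sampling of the true source. For a zero-order-hold receiver with a participation constraint, we find the supremum of the sender's deniable utility at every rate. At one finite rate it equals the Bayesian persuasion value. For a record with $n$ expected reports, the bias that can survive an audit has order $1/\ln n$ at $r=\kappa$, $n^{-(1-\kappa/r)}$ for $\kappa<r<2\kappa$, $\sqrt{\ln n/n}$ at $r=2\kappa$, and $n^{-1/2}$ beyond. One audit, which uses no source parameters, attains all these orders. Finally, for finite-state sources with all transition rates positive and no mode decaying at rate exactly $r$, we determine which statistics can be deniably biased.

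**Index Terms:** Information design, information timeliness, continuous-time Markov chains, deniability, auditing.

## I. Introduction

A firm that publishes good news quickly and bad news slowly can mislead investors without making a false statement. It also leaves evidence, because the spacing of its announcements depends on their content. A regulator who does not know the firm's fundamentals cannot object to a large share of good reports, but can object to this dependence. The firm would therefore like a record that fits an innocent explanation: it reported at random times, and business was good.

Gundogan and Bastopcu [1] model persuasion by timing with a binary continuous-time Markov chain (CTMC). Their sender reports at Poisson rate $s$ in state 1 and at rate $c$ in state 0. Their receiver holds the latest report, provided that a participation constraint (PC) is met. When $s\ne c$ and both are positive, the record exposes the sender, since the reporting hazard is $s$ just after a 1 and $c$ just after a 0. This leads to our question:

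*Can a sender persuade by timing while leaving a record that cannot be told apart from state-independent sampling of some other source?*

The model of [1] has been extended to opposing senders [2] and gossip networks [3], in both cases with state-dependent Poisson rates. Bayesian persuasion [4] and its dynamic version [5] do not ask the sender to conceal its policy. Kolb and Zhou [6] study the effect of timestamps on the disclosure of one piece of evidence, without commitment. In credible persuasion [7], deviations that preserve the message distribution are undetectable. We use a similar notion of detection, but our messages must be true and the auditor has no reference distribution for them.

In queueing theory, Poisson arrivals see time averages under a lack-of-anticipation assumption [8], and [9] characterizes unbiased sampling through the joint law of the sampler and the state. An auditor cannot observe that joint law. State-dependent observation times are known to bias inference for multistate models [10], and in missing-data problems an informative mechanism has an ignorable counterpart with the same fit [11]. Here, by contrast, a condition on the record alone forces unbiasedness once $r\geq\kappa$.

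Covert communication [12] and covert control of Markov decision processes under a divergence budget [13] obey square-root laws. In those problems the observer knows the innocent distribution. In ours it does not, and the square-root law holds only for $r>2\kappa$.

The basic tools are classical. Stopping a Markov process with a prescribed state law goes back to Rost [14], and a prescribed time law is treated in [15]. Eigenfunction martingales are used for estimation in [16]. The passage from a resolvent identity to a generator is standard for martingale problems [17].

Our contributions are as follows.

- In Section III, we prove that $r=\lambda+\mu$ is the threshold for deniable bias and find the supremum of that bias. The converse covers all causal policies and all explanations, including nonstationary and non-Markov ones.
- In Section IV, we find the value of the sender's problem under both deniability and the PC.
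- In Section V, we construct a distribution-free audit for finite records, and sender policies showing that its guarantee has the optimal order.
- In Section VI, we extend the threshold to the individual modes of a finite-state source. The construction there assumes positive transition rates and excludes boundary values of $r$.
- In Section VII, we evaluate the formulas for a source from [1].

## II. System Model and Problem Formulation

The source $x(t)\in\{0,1\}$ jumps from 0 to 1 at rate $\lambda>0$ and from 1 to 0 at rate $\mu>0$. Its initial state is fixed and public. We write $Q$ for its generator, and set
$$\kappa=\lambda+\mu,\qquad \pi_1=\lambda/\kappa,\qquad \pi_0=\mu/\kappa .$$

Let $(\mathcal F_t)$ be the sender's filtration, which may include private randomization, and with respect to which $x$ is Markov. A *policy* is a sequence of stopping times $0=t_0<t_1<\cdots$ with finitely many in each bounded interval. The sequence may terminate. The messages are $m_k=x(t_k)$, the gaps are $\tau_k=t_k-t_{k-1}$, and the *record* is $(t_k,m_k)_{k\ge0}$. The zero-order-hold estimate is $\hat x(t)=m_k$ on $[t_k,t_{k+1})$.

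For a horizon $T$, let $N$ be the number of reports in $(0,T]$. Sums over $k\le N$ start at $k=1$. Define
$$S_T=\frac1T\int_0^T\hat x(t)\,dt,\qquad J_S=\limsup_{T\to\infty}\mathbb E S_T .$$

### A. Deniable Policies

A *cover* is any jointly measurable $\{0,1\}$-valued process $y$ with $y(0)=x(0)$. Its *neutral record at rate $r$* is $(t_k,y(t_k))_{k\ge0}$, where $t_1,t_2,\dots$ form a rate-$r$ Poisson process independent of $y$. A policy is *$r$-deniable* if its record has the law of the neutral record of some cover. These definitions apply unchanged to any finite state space.

We use Mecke's formula [18]: for a rate-$r$ Poisson process $\Pi$ and measurable $F\geq0$,
$$\mathbb E\sum_{t\in\Pi}F(t,\Pi)=r\int\mathbb E F(t,\Pi\cup\{t\})\,dt .$$
For a neutral record and any function $w$ of the state, Poisson compensation and Mecke's formula give
$$\mathbb E\int_0^T w(\hat x(t))\,dt=\frac1r\,\mathbb E\sum_{k\le N}w(m_{k-1})=\int_0^T\mathbb E\,w(y(t))\,dt+O(1).\tag{1}$$

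### B. The Sender's Deniable Persuasion Problem

As in [1], the receiver earns $q\in(0,1)$ for correctly estimating 0 and $1-q$ for correctly estimating 1. It knows the source and the policy. It chooses between $\hat x$ and the constant estimate 0, breaking ties in favor of $\hat x$. We assume $q>\pi_1$ and put
$$\delta=q\kappa-\lambda\in(0,\mu),\qquad c_{\min}=\frac{\delta}{1-q}.$$
The latter is the minimum state-0 rate of [1].

Following the reports changes the receiver's instantaneous utility by $\hat x(x-q)$. The PC is therefore
$$\liminf_{T\to\infty}\frac1T\,\mathbb E\int_0^T\hat x(t)\,(x(t)-q)\,dt\ge0.\tag{2}$$
Let $V(r)$ be the supremum of $J_S$ over $r$-deniable policies satisfying (2), with $V(r)=0$ if there are none.

Since $\hat x x\le x$, every policy satisfying (2) has $J_S\le\pi_1/q$. This is the Bayesian persuasion value [4], which the policies of [1] approach only as their report rate tends to infinity.

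**Remark 1.** We fix the average report rate $r$, whereas [1] bounds $s+c$. Our policies may also use the latest message and its age. The receiver is that of [1], and it plays no role in Theorems 1, 3 and 4.

## III. The Deniability Threshold

In this section, we determine how much bias a deniable policy can create. The first lemma builds a policy from a desired record law.

**Lemma 1.** *Let $x$ be a finite CTMC with generator $Q$, and let $a(t)$ be a measurable family of stochastic matrices. Let $p$ solve*
$$p'(t)=p(t)(Q+rI)-r\,a(t),\qquad p(0)=I.\tag{3}$$
*Suppose that $p(t)$ has positive entries for $t>0$, and that $h_{ji}(t)=r\,a_{ji}(t)/p_{ji}(t)$ is bounded on bounded intervals. Let the sender report at intensity $h_{ji}(t)$ when the latest message is $j$, its age is $t$, and the source is in state $i$.*

*Then, given the past and $m_{k-1}=j$, the pair $(\tau_k,m_k)$ has density $re^{-rt}a_{ji}(t)$. In particular, if $a(t)=e^{\tilde Qt}$ for a generator $\tilde Q$, the policy is $r$-deniable with that CTMC as its cover.*

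**Proof.** Let $w_{ji}(t)$ be the probability that, at time $t$ after message $j$, no new report has been sent and the source is in state $i$. The matrix $w$ is the unique solution of
$$w_{ji}'=(wQ)_{ji}-w_{ji}h_{ji},\qquad w(0)=I.$$
By (3), $e^{-rt}p(t)$ solves this system. The density of $(\tau_k,m_k)$ is thus $w_{ji}h_{ji}=re^{-rt}a_{ji}$, which has total mass one. ∎

For the converse, let $v(i)=i-\pi_1$. The process
$$M_t=v(x(t))-v(x(0))+\kappa\int_0^tv(x(u))\,du\tag{4}$$
is a martingale with $d\langle M\rangle_t\le\kappa\,dt$. Write $\nu(u)=\#\{k\le N:\tau_k>u\}$.

**Lemma 2.** *Fix $L>0$ and let $\phi(u)=e^{\kappa(u\wedge L)}$. Under every policy,*
$$\sum_{k\le N}(\phi(\tau_k)-1)\,v(m_k)=e^{\kappa L}\!\!\sum_{k\le N:\ \tau_k>L}\!\!\big(m_k-x(t_{k-1}+L)\big)+W_T+R_T,\tag{5}$$
*where $|R_T|\le2e^{\kappa L}$ and $W$ is a mean-zero martingale with*
$$\langle W\rangle_T\le\kappa\int_0^Le^{2\kappa u}(\nu(u)+1)\,du.\tag{6}$$

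**Proof.** Consider the bounded predictable process that equals $e^{\kappa(t-t_{k-1})}$ on each interval $(t_{k-1},\,t_{k-1}+\tau_k\wedge L]$ and vanishes elsewhere. Let $W$ be its integral against $M$. At most $\nu(u)+1$ gaps, counting the unfinished one, exceed age $u$ by time $T$. This gives (6).

By the product rule, the $k$th completed gap contributes
$$\phi(\tau_k)\,v\big(x(t_{k-1}+\tau_k\wedge L)\big)-v(m_{k-1})$$
to $W_T$. The unfinished gap contributes $-v(m_N)$ plus a term of modulus at most $e^{\kappa L}$. Add these contributions and replace $x(t_{k-1}+\tau_k\wedge L)$ by $m_k$. The replacement matters only when $\tau_k>L$, and it produces the sum on the right of (5). The remainder consists of $v(m_0)$ and the bounded term. ∎

The next lemma shows that slowly decaying modes cannot be imitated. For a finite generator $Q$, let $U_r$ be the real invariant subspace associated with the eigenvalues of real part greater than $-r$. It contains the constant functions.

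**Lemma 3.** *For a finite CTMC, every $r$-deniable policy satisfies, for all $f\in U_r$ and $k\ge0$,*
$$\mathbb E\big[f(m_{k+1})\mid (t_l,m_l)_{l\le k},\ \tau_{k+1}\big]=(e^{Q\tau_{k+1}}f)(m_k).$$

**Proof.** Let the columns of $F$ form a basis of $U_r$, so that $QF=FB$ for a square matrix $B$. Write $F(i)$ for row $i$. Then $F(x(t))e^{-Bt}$ is a martingale, and $\|e^{-Bu}\|\le Ce^{r'u}$ for some $r'\in[0,r)$.

Under deniability, $\tau_{k+1}$ is exponential with rate $r$, so $e^{r'\tau_{k+1}}$ is integrable. Optional stopping and dominated convergence give
$$\mathbb E\big[F(m_{k+1})e^{-B\tau_{k+1}}\mid(t_l,m_l)_{l\le k}\big]=F(m_k).\tag{7}$$
This identity involves only the record. It therefore holds for the neutral record of the cover $y$.

Fix states $i_1,\dots,i_k$ and times $0=\theta_0<\theta_1<\dots<\theta_k$. Let $E$ be the event that $y(\theta_l)=i_l$ for $1\le l\le k$, and define
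$$g(t)=\mathbb E\big[\mathbf 1_EF(y(\theta_k+t))\big],\qquad G(t)=\int_0^\infty r\,g(t+u)\,e^{-(rI+B)u}\,du .$$
For almost every choice of the times, (7) at index $k$ gives $G(0)=g(0)$. At index $k+1$, summing over the value of $m_{k+1}$ and using Fubini's theorem, it gives $G(t)=g(t)$ for almost every $t$.

The function $G$ is locally absolutely continuous, and almost everywhere
$$G'=G(rI+B)-rg=GB .$$
Hence $g(t)=g(0)e^{Bt}$ for almost every $t$. Since $e^{Qt}F=Fe^{Bt}$, this is the claim. ∎

**Theorem 1.** *For the binary source, the following hold.*

*(i) Every $r$-deniable policy has $J_S\le\lambda/\min\{r,\kappa\}$.*

*(ii) Let $r\le\kappa\le\gamma$, and let $\rho\in(0,1)$ satisfy*
$$r\rho\le\lambda,\qquad r(1-\rho)\le\mu.\tag{8}$$
*Then some $r$-deniable policy has as its cover the CTMC with upward rate $\gamma\rho$ and downward rate $\gamma(1-\rho)$, so that $J_S=\rho$. Its intensities are bounded if both inequalities in (8) are strict. Consequently, for $r\le\kappa$, the supremum of $J_S$ over $r$-deniable policies is $\min\{1,\lambda/r\}$.*

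*(iii) If $r>\kappa$, the record of every $r$-deniable policy has the law of the neutral record of $x$ itself.*

**Proof.** (i) Put $\rho_T=T^{-1}\int_0^T\mathbb E y(t)\,dt$. By (1), $J_S=\limsup\rho_T$. Let $A_L=\int_0^Le^{(\kappa-r)u}du$. For an exponential gap $\tau$ of rate $r$, we have $\mathbb E\phi(\tau)-1=\kappa A_L$ and $\mathbb P(\tau>L)=e^{-rL}$.

In (5), bound $m_k-x(t_{k-1}+L)$ above by $m_k$ and take expectations. Both sums now depend only on the record. By Mecke's formula, the gap preceding a report at time $t>L$, truncated at $L$, is a truncated exponential independent of $y$. For fixed $L$ we obtain
$$\kappa A_L(\rho_T-\pi_1)\le e^{(\kappa-r)L}\rho_T+O(1/T).$$
Let $T\to\infty$ along a sequence with $\rho_T\to J_S$, and then let $L\to\infty$. Since $e^{(\kappa-r)L}/A_L\to(\kappa-r)^+$, we get $\kappa J_S-\lambda\le(\kappa-r)^+J_S$, which is (i).

(ii) Write $\rho_1=\rho$, $\rho_0=1-\rho$ and $\beta=\kappa-r\ge0$. The cover has transition probabilities
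$$a_{ji}(t)=\rho_i+(\mathbf 1_{i=j}-\rho_i)e^{-\gamma t}.$$
The rows of $p$ sum to one, so (3) reads $p_{ji}'=\kappa\pi_i-\beta p_{ji}-ra_{ji}$. With $g(t)=r\int_0^te^{-(\gamma-\beta)u}du$, the solution is
$$p_{ji}(t)=e^{-\beta t}\big[\mathbf 1_{i=j}(1-g(t))+\rho_i\,g(t)\big]+(\kappa\pi_i-r\rho_i)\int_0^te^{-\beta u}du.\tag{9}$$

Since $\gamma-\beta\ge r$, we have $0<g(t)<1$ for $t>0$. The last term of (9) is nonnegative by (8), so $p_{ji}(t)>0$. For $i\ne j$, we have $a_{ji}(t)=O(t)$ and $p_{ji}'(0)=Q_{ji}>0$. Thus $h$ is locally bounded and Lemma 1 applies. If (8) is strict, the last term of (9) keeps $p$ away from zero on $[1,\infty)$, so $h$ is bounded.

For the supremum, take $\rho=\lambda/r$ if $r>\lambda$, and let $\rho\uparrow1$ otherwise.

(iii) The eigenvalues of $Q$ are $0$ and $-\kappa$, so $U_r$ contains every function. By Lemma 3, the conditional law of $m_{k+1}$ is row $m_k$ of $e^{Q\tau_{k+1}}$. By deniability, $\tau_{k+1}$ is exponential and independent of the earlier record. These two facts determine the law of the record. ∎

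Thus a record that looks neutral is trustworthy when reports arrive faster than the source forgets its state. At any slower rate, the source can pass for a better one.

## IV. Optimal Deniable Persuasion

We now impose the PC. For a given source, it depends only on the law of the record. Let $D_T$ count the indices $k\le N$ with $(m_{k-1},m_k)=(1,0)$.

**Lemma 4.** *Under every policy,*
$$\kappa\,\mathbb E\int_0^T\hat x\,(x-q)\,dt=\mathbb ED_T-\delta T\,\mathbb ES_T+O(1).$$

**Proof.** By (4),
$$\int_0^T\hat x(t-)\,dM_t=-D_T+m_N\big(x(T)-m_N\big)+\kappa\int_0^T\hat x\,(x-\pi_1)\,dt .$$
The left side has mean zero, and $\kappa(q-\pi_1)=\delta$. ∎

**Theorem 2.** *For the receiver of Section II-B,*
$$V(r)=\begin{cases}0,&0<r\le\delta,\\ 1-\delta/r,&\delta<r\le q\kappa,\\ \lambda/r,&q\kappa<r\le\kappa,\\ \pi_1\,\mathbf 1(r\ge c_{\min}),&r>\kappa.\end{cases}$$
*In particular, $V$ has its unique maximum at $r=q\kappa$, where it equals $\pi_1/q$. At that rate, the supremum is approached by policies that each have bounded intensities.*

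**Proof.** We first bound $V(r)$ from above. Mecke's formula, applied to pairs of consecutive reports, gives
$$\mathbb ED_T=\mathbb E\iint_{0<u<t<T}r^2e^{-r(t-u)}\,y(u)(1-y(t))\,du\,dt+O(1).$$
With $z=y-\rho_T$,
$$y(u)(1-y(t))=\rho_T(1-\rho_T)+(1-\rho_T)z(u)-\rho_Tz(t)-z(u)z(t).$$
The linear terms contribute $O(1)$, because $\mathbb E\int_0^Tz=0$. The integral of $z(u)z(t)$ is nonnegative, because $e^{-r|t-u|}$ is a positive definite kernel. Hence
$$\mathbb ED_T\le rT\rho_T(1-\rho_T)+O(1).$$
By Lemma 4, the PC forces $rJ_S(1-J_S)\ge\delta J_S$, and so $J_S\le(1-\delta/r)^+$. Together with Theorem 1(i) and $q\kappa=\lambda+\delta$, this gives the upper bound for $r\le\kappa$.

For a Markov cover with parameters $(\rho,\gamma)$, we have $\mathbb ED_T/T\to r\rho(1-\rho)\gamma/(\gamma+r)$. The PC is then equivalent to
$$r(1-\rho)\,\frac{\gamma}{\gamma+r}\ge\delta.\tag{10}$$

If $\delta<r\le q\kappa$, take $\rho$ slightly below $1-\delta/r$. Then $r\rho<\lambda$ and $\delta<r(1-\rho)<\mu$. So (8) holds strictly, and (10) holds for large $\gamma$.

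If $q\kappa<r\le\kappa$, take $\rho=\lambda/r$. Then $\delta<r(1-\rho)\le\mu$, and a large $\gamma$ again suffices.

If $r>\kappa$, Theorem 1(iii) leaves only the record law with $(\rho,\gamma)=(\pi_1,\kappa)$, which independent sampling produces. Condition (10) becomes $r\mu\ge\delta(r+\kappa)$. Since $\mu-\delta=(1-q)\kappa$, this is $r\ge c_{\min}$. ∎

A sender who may choose its rate therefore loses nothing, in supremum, by having to be deniable. A regulator who requires neutral-looking reports at a rate above $\kappa$ removes all bias.

## V. Auditing a Finite Record

Theorem 1(iii) uses the entire tail of the gap distribution, which no finite record reveals. In this section, we find how much bias can remain hidden on $[0,T]$.

An *audit* is a measurable set of records on $[0,T]$, which are said to pass. It has *level $\alpha$* if the rate-$r$ neutral record of every cover passes with probability at least $1-\alpha$. Put $n=rT$ and
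$$b_n=\begin{cases}1,&r<\kappa,\\ 1/\ln n,&r=\kappa,\\ n^{-(1-\kappa/r)},&\kappa<r<2\kappa,\\ \sqrt{\ln n/n},&r=2\kappa,\\ n^{-1/2},&r>2\kappa.\end{cases}$$

In the definition of the audit and in the proofs, we measure time in units of $1/r$. Thus $r=1$, $T=n$, and $\kappa$ stands for $\kappa/r$. Assume $L=\ln T\ge2$. For $u\in[0,L]$ and $i\in\{0,1\}$, let
$$Z_i(u)=\sum_{k\le N}\mathbf 1(m_k=i)\big(\mathbf 1(\tau_k>u)-e^{-u}\big),\qquad \omega(u)=\frac1{(1+\min\{u,L-u\})^2}.$$
The statistic $Z_i$ measures the dependence between a message and the silence that precedes it. Given a constant $K\geq1$, a record passes if the following hold for both values of $i$:

- **(a)** $(N-T)^2\le KT$ and $\big(\sum_{k\le N}m_{k-1}-TS_T\big)^2\le KT$;
- **(b)** $\nu(u)\le KTe^{-u}$ for all $u\ge0$;
- **(c)** $\int_0^LZ_i(u)^2e^u\omega(u)\,du\le KT$;
- **(d)** $\big(\int_0^LZ_i(u)e^{u/2}du\big)^2\le KTL$.

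**Lemma 5.** *For each $\alpha\in(0,1)$ there is a $K$, depending only on $\alpha$, for which this audit has level $\alpha$.*

**Proof.** Condition on the path of the cover. The two differences in (a) are compensated Poisson integrals with second moment at most $T$.

For (b), Markov's inequality gives $\mathbb P(N>\sqrt K\,T)\le K^{-1/2}$. The process
$$u\mapsto e^u\,\#\{k\le\sqrt K\,T:\tau_k>u\}$$
is a nonnegative martingale starting at no more than $\sqrt K\,T$. It exceeds $KT$ with probability at most $K^{-1/2}$, which is a form of Daniels' inequality [19]. So (b) fails with probability at most $2K^{-1/2}$.

For (c) and (d), let $f$ be bounded and constant on $(L,\infty)$. Put $\bar f=\int_0^\infty fe^{-u}du$ and $\|f\|^2=\int_0^\infty f^2e^{-u}du$. We claim that
$$\mathbb E\Big(\sum_{k\le N}\mathbf 1(m_k=i)(f(\tau_k)-\bar f)\Big)^2\le9T\|f\|^2.\tag{11}$$

Extend the Poisson process to negative times, and let $\tilde\tau_k$ be the distance from $t_k$ to the preceding Poisson point. Then $\tilde\tau_k=\tau_k$ for $k\ge2$. Read the points backward from $T$. Each new gap is exponential and independent of the points already read, and those points determine the message at its right end. With $\tilde\tau_k$ in place of $\tau_k$, the terms in (11) are therefore martingale differences in this order. Their sum has second moment at most $T\|f\|^2$.

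It remains to correct the term $k=1$. We have $\mathbb Ef(\tau_1)^2=\|f\|^2$. Since $\tilde\tau_1$ has density $ue^{-u}$, we also have $\mathbb Ef(\tilde\tau_1)^2\le(1+L)\|f\|^2\le T\|f\|^2$. Minkowski's inequality now gives (11).

Taking $f=\mathbf 1(\cdot>u)$ and using $\int_0^L\omega\le2$, the left side of (c) has mean at most $18T$. Taking $f(\tau)=\int_0^{\tau\wedge L}e^{u/2}du$, for which $\|f\|^2\le4(L+1)$, the left side of (d) has mean at most $72TL$. Markov's inequality and a union bound show that the audit fails with probability $O(K^{-1/2})$, with an absolute constant. ∎

**Theorem 3.** *Fix $\lambda,\mu,r$ and $\alpha\in(0,1/2)$. There are constants $C_1,C_2>0$ such that the following hold for all sufficiently large $T$.*

*(i) Under the audit of Lemma 5, which depends only on $(r,T,\alpha)$, every policy satisfies*
$$\mathbb P\big(\text{the record passes and }|S_T-\pi_1|>C_1b_n\big)\le\alpha .$$

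*(ii) There is a policy, depending on $T$, with exactly Poisson report times of rate $r$ and with $J_S\ge\pi_1+C_2b_n$, whose record on $[0,T]$ is within total variation distance $\alpha$ of a neutral record. It passes any given level-$\alpha$ audit with probability at least $1-2\alpha$. If $r\le2\kappa$, it also satisfies $\mathbb P(S_T\ge\pi_1+C_2b_n)\ge1-2\alpha$.*

For $r>2\kappa$, $b_n$ has the order of ordinary sampling noise, so (ii) asserts a gain only in the long-run mean.

**Proof.** The constants hidden in $\lesssim$ and $\asymp$ depend only on $\lambda/r$, $\mu/r$ and $\alpha$. Let
$$A=\int_0^Le^{(\kappa-1)u}du,\qquad\sigma^2=\int_0^Le^{(2\kappa-1)u}du .$$
Evaluating the integrals in the five cases gives
$$\frac{\sigma}{A\sqrt T}\asymp b_n,\qquad e^{\kappa L}=T^\kappa\lesssim\sigma\sqrt T.\tag{12}$$

*Part (i).* Since $\phi(\tau)-1=\kappa\int_0^Le^{\kappa u}\mathbf 1(\tau>u)\,du$, the left side of (5) equals
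$$\kappa A\sum_{k\le N}v(m_k)+\kappa\sum_iv(i)\int_0^Le^{\kappa u}Z_i(u)\,du.\tag{13}$$

Suppose that the record passes. If $\kappa=1/2$, then $\sigma^2=L$, and (d) bounds the modulus of each integral in (13) by $\sigma\sqrt{KT}$. Otherwise, (c) and the Cauchy–Schwarz inequality give
$$\Big(\int_0^Le^{\kappa u}Z_i(u)\,du\Big)^2\le KT\int_0^L\frac{e^{(2\kappa-1)u}}{\omega(u)}\,du\lesssim T\sigma^2 .$$
The last step uses $1/\omega(u)\le(1+u)^2$ when $\kappa<1/2$, and $1/\omega(u)\le(1+L-u)^2$ when $\kappa>1/2$.

By (b), $\nu(L)\le K$. The first term on the right of (5) and $R_T$ are therefore $O(T^\kappa)$, which is $O(\sigma\sqrt T)$ by (12).

Since $Te^{-u}\ge1$ on $[0,L]$, (b) and (6) give $\langle W\rangle_T\le\Gamma$, where $\Gamma=\kappa(K+1)T\sigma^2$. Stop $W$ when its continuous bracket first exceeds $\Gamma$. Chebyshev's inequality then yields
$$\mathbb P\big(|W_T|>\sqrt{\Gamma/\alpha},\ \langle W\rangle_T\le\Gamma\big)\le\alpha .$$
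For a passing record outside this event, (5) and (13) imply $|\sum_{k\le N}v(m_k)|\lesssim\sigma\sqrt T/A$. By (a), this sum differs from $T(S_T-\pi_1)$ by $O(\sqrt T)$. Part (i) follows from (12) and $T^{-1/2}\lesssim b_n$.

*Part (ii).* If $\kappa>1$, use Theorem 1(ii) with $\gamma=\kappa$ and a fixed $\rho\in(\pi_1,\min\{1,\lambda/r\})$. The record is then exactly neutral, and only Step 4 is needed. In Steps 1–3, assume $\kappa\le1$.

*Step 1 (Construction).* Let $A_1$ and $\sigma_1^2$ be the integrals defining $A$ and $\sigma^2$, restricted to $[1,L]$. Then $\sigma_1\asymp\sigma$. For a small constant $\eta>0$, put
$$\varepsilon=\frac{\eta\sigma}{A\sqrt T},\qquad\rho=\pi_1+\varepsilon,\qquad P_j(t)=\rho+(j-\rho)e^{-\kappa t}.$$
Here $P_j(t)$ is the probability of moving from $j$ to 1 in time $t$ under the Markov cover with parameters $(\rho,\kappa)$. We imitate this cover up to the correction
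$$d(t)=\begin{cases}0,&t<1,\\ \kappa\varepsilon A\sigma_1^{-2}e^{\kappa t},&1\le t\le L,\\ \kappa\varepsilon,&t>L.\end{cases}$$
Set $a_{j1}=P_j-d$ and $a_{j0}=1-a_{j1}$. Substitution in (3) gives $p_{j1}=P_j-\xi$ and $p_{j0}=1-p_{j1}$, where
$$\xi(t)=\int_0^te^{(1-\kappa)(t-u)}\big(\kappa\varepsilon-d(u)\big)\,du .$$

The coefficient in $d$ makes $\xi(L)=0$, so $\xi$ vanishes on $[L,\infty)$. For $t\le1$, we have $|\xi(t)|\lesssim\varepsilon t$. For $1\le t\le L$,
$$\xi(t)=\int_t^Le^{-(1-\kappa)(u-t)}\big(d(u)-\kappa\varepsilon\big)\,du\ \in\ \big[-\kappa\varepsilon A,\ d(L)/\kappa\big].$$
By (12), $\varepsilon\lesssim\eta$ and $d(L)\lesssim\eta$. Also $\varepsilon A\le\eta$, because $\sigma^2\le T$. Hence
$$|d(t)|+|\xi(t)|\lesssim\eta\min\{t,1\}.$$

Both $P_j(t)$ and $1-P_j(t)$ are at least $\min\{\rho,1-\rho\}(1-e^{-\kappa t})$. For small $\eta$, chosen independently of $T$, the entries of $a$ and $p$ are therefore positive for $t>0$ and have bounded ratios. Lemma 1 gives a policy with Poisson report times.

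*Step 2 (Indistinguishability).* The report times have the same law under this policy and under the neutral record of the cover. The Bernoulli divergence of $a_{j1}(t)$ from $P_j(t)$ is at most $d(t)^2/[P_j(t)(1-P_j(t))]\lesssim d(t)^2$, since $d$ vanishes on $[0,1)$.

An expected $T+1$ gaps start by time $T$, and each gap is independent of the past. By the chain rule, the divergence between the two records on $[0,T]$ is at most a constant times
$$(T+1)\int_0^\infty e^{-t}d(t)^2dt=(T+1)\,\kappa^2\varepsilon^2\Big(\frac{A^2}{\sigma_1^2}+\frac1T\Big)\lesssim\eta^2 .$$
By Pinsker's inequality, the total variation distance is at most $\alpha$ for small $\eta$. The claim about audits follows.

*Step 3 (Long-run gain).* The messages form a Markov chain with
$$\mathbb E[m_{k+1}-\rho\mid m_k]=\frac{m_k-\rho}{1+\kappa}-\int_0^\infty e^{-t}d(t)\,dt .$$
Each message is held for a mean time of one, so $J_S$ is the stationary mean of this chain. Thus
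$$J_S-\pi_1=\varepsilon(1-\vartheta_T),\qquad\vartheta_T=(1+\kappa)\Big(\frac{AA_1}{\sigma_1^2}+\frac1T\Big).$$
If $1/2\le\kappa\le1$, then $\vartheta_T\to0$. If $\kappa<1/2$, then
$$\vartheta_T\to(1+\kappa)e^{-\kappa}\cdot\frac{1-2\kappa}{(1-\kappa)^2}<1,$$
because both factors are less than one. Hence $J_S-\pi_1\gtrsim\eta\, b_n$ for large $T$.

*Step 4 (Realized gain).* Under the neutral record of the cover, each of
$$TS_T-\sum_{k\le N}m_{k-1},\qquad\sum_{k\le N}m_k-\int_0^Ty\,dt,\qquad\int_0^T(y-\rho)\,dt$$
has second moment $O(T)$, uniformly in $\rho$. The first two are compensated Poisson integrals. For the third, use $|\mathbb E(y(u)-\rho)(y(t)-\rho)|\le e^{-\kappa|t-u|}$. It follows that $\mathbb E(S_T-\rho)^2=O(1/T)$.

If $\kappa\ge1/2$, then $(\rho-\pi_1)\sqrt T\to\infty$. So $S_T\ge(\pi_1+\rho)/2$ with probability tending to one. Passing to the sender's record changes this probability by at most $\alpha$, which completes the proof. ∎

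The construction explains the second threshold. The cost of the correction at gap length $u$ is proportional to $e^{(2\kappa-r)u}$. For $\kappa\le r<2\kappa$, the correction concentrates on the few longest silences, about which the record says little.

## VI. Deniable Timing for Finite-State Sources

Let $x$ now be an irreducible finite CTMC with generator $Q$ and stationary law $\pi$. The sender earns $f(\hat x(t))$, and we write $J_f=\limsup_T T^{-1}\mathbb E\int_0^Tf(\hat x(t))\,dt$. Each mode of $Q$ turns out to have its own threshold.

**Theorem 4.** *(i) If $f\in U_r$, every $r$-deniable policy has $J_f=\pi f$. If all eigenvalues of $Q$ have real part greater than $-r$, every $r$-deniable record has the law of the neutral record of $x$.*

*(ii) Suppose that all off-diagonal entries of $Q$ are positive and that no eigenvalue has real part $-r$. If $f\notin U_r$, some $r$-deniable policy with bounded intensities has $J_f>\pi f$.*

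**Proof.** (i) Lemma 3 with $k=0$ gives $\mathbb Ef(y(t))=(e^{Qt}f)(x(0))$ for almost every $t$. The right side tends to $\pi f$, so (1) gives $J_f=\pi f$. The second statement follows as in Theorem 1(iii).

(ii) Choose a row vector $z$ that annihilates $U_r$ and has $zf>0$. In particular, $z\mathbf 1=0$, where $\mathbf 1$ is the all-ones column. The annihilator of $U_r$ is invariant under right multiplication by $Q$, and the eigenvalues on it have real part below $-r$. Hence $e^{(Q+rI)t}$ decays exponentially on this subspace.

For small $\varepsilon>0$, the matrix $\tilde Q=Q-\varepsilon\mathbf 1zQ$ is a generator. Differentiation verifies that
$$a(t):=e^{\tilde Qt}=e^{Qt}+\varepsilon\mathbf 1z(I-e^{Qt}),$$
so its stationary law is $\pi+\varepsilon z$. The solution of (3) is
$$p(t)=e^{Qt}-\varepsilon r\,\mathbf 1\int_0^tz(I-e^{Qu})\,e^{(Q+rI)(t-u)}\,du .$$

The vectors $z(I-e^{Qu})$ are bounded and lie in the annihilator. Thus $a(t)$ and $p(t)$ both differ from $e^{Qt}$ by $O(\varepsilon\min\{t,1\})$. Because all transition rates are positive, every entry of $e^{Qt}$ is at least a positive constant times $\min\{t,1\}$. For small $\varepsilon$, the entries of $a$ and $p$ are therefore within a factor of two of those of $e^{Qt}$. Lemma 1 gives an $r$-deniable policy with bounded intensities and $J_f=\pi f+\varepsilon zf$. ∎

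## VII. Numerical Results

We evaluate the closed forms for the first source in the numerical example of [1], with $\lambda=1.3$, $\mu=2.3$ and $q=0.5$. Here $\kappa=3.6$, $\delta=0.5$, $c_{\min}=1$ and $\pi_1\approx0.361$. The table compares $V(r)$ with the best constant-intensity policy of the same average rate, which has $c=c_{\min}$ and $\pi_0c+\pi_1s=r$.

| Average rate $r$ | 1 | 1.8 | 2.4 | 3.6 | 7.2 |
|---|---|---|---|---|---|
| Deniable value $V(r)$ | 0.500 | 0.722 | 0.542 | 0.361 | 0.361 |
| Constant intensities, deniability not required | 0.361 | 0.551 | 0.599 | 0.644 | 0.685 |

At the two lowest rates, the freedom to use the latest message and its age outweighs the cost of deniability. At the higher rates, the constant-intensity sender keeps gaining while the deniable sender falls back to $\pi_1$.

For an explicit policy, take $r=2.4$, $\rho=1/2$ and $\gamma=\kappa$ in (9). The source is in state 1 about 36% of the time. Yet its record has exactly the law of neutral sampling of a symmetric source with both rates equal to $1.8$. The left side of (10) is $0.72>\delta$, so the receiver strictly prefers to follow. As a silence lengthens, the hidden intensities approach $14.4$ in state 1 and about $1.31$ in state 0, while the reporting hazard seen by the auditor stays at $2.4$.

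## VIII. Conclusion

For a binary Markov source, truthful timing can create a perfectly hidden bias exactly when the report rate is below $\lambda+\mu$. With the receiver of [1], deniable policies approach the Bayesian persuasion value at the rate $q(\lambda+\mu)$. On finite records, an audit can hold the bias to the order of sampling noise exactly when the rate exceeds $2(\lambda+\mu)$. We have not determined the deniable value under a fixed bound on the conditional intensities, or the exact thresholds for generators with forbidden transitions.
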